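# ON EQUIVALENCE AND INCLUSION OF FACTORIZATION MODELS OVER DIRECTED GRAPHS

Claude

*Autonomous unpublished manuscript*

The model of a directed graph, cyclic or not, consists of the probability distributions that are products of Markov kernels, one for each vertex given its parents. Models are compared simultaneously over all finite state spaces in which every variable has at least two states. We characterize the pairs of graphs with the same model, and the graphs whose model is that of an acyclic graph. Both criteria can be checked in polynomial time. In contrast, the validity of any linear information inequality with integer coefficients is reduced to the inclusion of the model of an acyclic graph in the model of another graph. By a recent undecidability theorem for such inequalities, the inclusion is undecidable.

## 1. INTRODUCTION

Any theory of graphical models has to tell when two graphs specify the same model and when one model contains another. For acyclic directed graphs both answers are classical. Equivalence is recognized from adjacencies and immoralities [14], from reversals of covered arrows [3], or from the characteristic imset [13]. Inclusion is generated by these reversals and by additions of arrows, as conjectured by Meek and proved in [4].

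Matúš and Strohmeier [11] carried the recursive factorization over to arbitrary directed graphs and asked which probability distributions arise. The same factorization has reappeared in the study of cyclic functional causal models [6]. Equivalence of cyclic graphs has been examined under other interpretations, see [12] for $d$-separation and [7] for linear Gaussian equations. Closest to this paper is the theorem of Johnson and Semnani [8] that graphs with the same characteristic imset have, up to closure, the same linear Gaussian model. Its converse is false.

Here both questions are treated for the recursive factorization. Two graphs are shown to have the same products of kernels, normalized or not, exactly when their characteristic imsets agree, see Theorem 3.2. The proof reverses time in a Markov chain that runs through sets of vertices. It develops the use of stationary distributions over circuits in [11, Proposition 4.2]. When only probability distributions are compared, over all state spaces, a single family of exceptions appears. These are the graphs whose feedback adds nothing to an acyclic model, and they are described by a chordality condition, see Theorem 4.4.

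Inclusion over all state spaces behaves quite differently. Theorem 5.4 turns every balanced linear information inequality with integer coefficients into an inclusion whose smaller model is acyclic. Together with the recent preprint [16], this excludes any algorithmic criterion, see Corollary 5.5. Undecidability was known for the independences implied jointly by two acyclic graphs [10]; here one graph stands on each side. Example 5.6 shows directly that the analogue of Meek's conjecture fails.

## 2. BASIC OBSERVATIONS

The notation follows [11]. A *graph* $G=(V,E)$ is directed, has $n$ vertices and no loops, and may have opposite arrows. The set of parents of $v$ is $pa(v)$, and $cl(v)=v\cup pa(v)$. A second graph $G'$ has the same vertices, and $pa'$, $cl'$ refer to it. The sign $\subset$ allows equality.

Each vertex has a finite state space $X_v$, **always assumed to have at least two elements**. We write $X_A=\prod_{v\in A}X_v$ and $X=X_V$, and $x^A$ is the projection of $x\in X$. A *kernel* at $v$ is a nonnegative function $\psi_v(x_v|x_{pa(v)})$ summing to one over $x_v$. Let $\Pi(G,X)$ be the set of all products
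$$F(x)=\prod_{v\in V}\psi_v(x^v|x^{pa(v)}),\qquad x\in X .$$
The *mass* of $F$ is $\sum_xF(x)$. The products of mass one are the *recursively factorizable* distributions and form the model $\mathsf{RF}(G,X)$. We write $G\preceq G'$ if $\mathsf{RF}(G,X)\subset\mathsf{RF}(G',X)$ for all $X$. The graphs are *equivalent*, $G\sim G'$, if $G\preceq G'$ and $G'\preceq G$.

The set $\Pi(G,X)$ is compact, products of positive kernels are dense in it, and it can only grow when arrows are added. If $F\in\Pi(G,X)$ and $F_0\in\Pi(G,Y)$, then $F\otimes F_0$ is a product over $G$ with the state spaces $X_v\times Y_v$, and the masses multiply. A *terminal* vertex, one without children, can be summed out without changing the mass. Hence all products over an acyclic graph have mass one.

**Definition 2.1.** A vertex $v$ is a *head* of $S\subset V$ if $v\in S\subset cl(v)$. The number of heads of $S$ is $c_G(S)$, and $S$ is *headed* if $c_G(S)>0$.

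The function $c_G$ is the *characteristic imset* of [13] and [8]. Two heads of one set are joined by opposite arrows, so $c_G\le1$ when there are no such arrows. If $\delta_T$ is the indicator of the single set $T$ and
$$u_G=\sum_{v\in V}\big(\delta_{cl(v)}-\delta_{pa(v)}\big),$$
then $c_G(S)=\sum_{T\supset S}u_G(T)$. By Möbius inversion, $c_G$ and $u_G$ determine each other.

Logarithms are binary. The entropies $H$ and mutual informations $I$ of sets of vertices refer to a probability distribution $Q$ on $X$, and unions inside them are written by juxtaposition. We put
$$h_G(Q)=\sum_{v\in V}H(v|pa(v)),\qquad \langle Q,f\rangle=\sum_{x:\,Q(x)>0}Q(x)f(x).$$

**Lemma 2.2.** If $F\in\Pi(G,X)$ then $\langle Q,\log F\rangle\le-h_G(Q)$. Equality holds when the kernels are the conditional distributions of $Q$, completed arbitrarily at conditions of probability zero.

*Proof.* The difference between the right and the left side is the sum over $v$ of the conditional $I$-divergences of these conditional distributions from $\psi_v$. □

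For nonempty $S$, let $Q_S$ be uniform on those $x\in\{0,1\}^V$ that have an even number of ones in $S$. Under $Q_S$, the entropy $H(v|pa(v))$ is $0$ if $v$ is a head of $S$ and $1$ otherwise. Thus
$$h_G(Q_S)=n-c_G(S).\tag{1}$$

**Lemma 2.3.** Let $G\preceq G'$.

(i) Every set headed in $G$ is headed in $G'$.

(ii) If there are $F_0\in\Pi(G,Y)$ of mass $1/2$ and a distribution $Q_0$ on $Y$ with $\langle Q_0,\log F_0\rangle=-h_{G'}(Q_0)$, then $c_G\le c_{G'}$.

*Proof.* Let $k=c_G(S)\ge1$ and $1\le j\le k$. At $j$ heads of $S$ take the deterministic kernel making the number of ones in $S$ even. Elsewhere take the uniform kernel on $\{0,1\}$. The product is $2^{j-1}Q_S$.

For $j=1$ we see that $Q_S$ factorizes over $G$, hence over $G'$. Lemma 2.2 and (1) give $1-n\le c_{G'}(S)-n$, which is (i).

For $j=k$, the product $2^{k-1}Q_S\otimes F_0^{\otimes(k-1)}$ has mass one and therefore factorizes over $G'$. Lemma 2.2, applied with $Q_S\otimes Q_0^{\otimes(k-1)}$, gives
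$$k-n-(k-1)h_{G'}(Q_0)\le c_{G'}(S)-n-(k-1)h_{G'}(Q_0).$$
This is (ii). □

## 3. REVERSALS OF TOURS

**Definition 3.1.** A *tour* in $G$ is a sequence $S_0,S_1,\dots,S_r=S_0$ of subsets of $V$ such that each step either adds a vertex $v$, passing from $pa(v)$ to $cl(v)$, or deletes a single vertex. No vertex may be added twice. The *reversal* of the tour makes $S_i$ the parent set of $v$ whenever $v$ is deleted in the step from $S_{i-1}$ to $S_i$. The other parent sets are kept.

Since the sequence is closed, every added vertex is deleted exactly once and no other vertex is deleted. Read backwards, the sequence is a tour in the new graph, and its reversal restores $G$.

An arrow $(u,v)$ is covered if $pa(v)=cl(u)$. With $A=pa(u)$, it is reversed by the tour $A,\ A\cup u,\ A\cup u\cup v,\ A\cup v,\ A$. The circuit on three vertices is reversed by the tour $1,\,12,\,2,\,23,\,3,\,31,\,1$.

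**Theorem 3.2.** For any two graphs and any fixed $X$ the following are equivalent:

(a) $\Pi(G,X)=\Pi(G',X)$;

(b) $c_G=c_{G'}$;

(c) $G'$ arises from $G$ by successive reversals of tours.

*Proof.* By Lemma 2.2, (a) implies $h_G(Q)=h_{G'}(Q)$ for all $Q$ on $X$. We label two states of each vertex by $0$ and $1$, and (1) yields (b).

Assume (b). Consider the directed multigraph whose nodes are the subsets of $V$ and which has, for each $v$, the two edges $pa(v)\to cl(v)$ and $cl'(v)\to pa'(v)$. At a node $S$, the indegree minus the outdegree is $u_G(S)-u_{G'}(S)=0$. The edges can therefore be partitioned into closed walks. A closed walk adds $v$ as often as it deletes $v$, so it contains both edges of $v$ or neither. The walks are thus tours in $G$ that move disjoint sets of vertices. Reversing them one after another gives $G'$, and (c) holds.

Finally, let $G'$ arise by one reversal. By symmetry and compactness, it suffices to show that a product of positive kernels $\psi_v$ over $G$ lies in $\Pi(G',X)$. Let $W$ be the set of vertices moved by the tour. To the $i$-th step we attach a Markov transition from $X_{S_{i-1}}$ to $X_{S_i}$. If $v$ is added, its state is drawn from $\psi_v$. If $v$ is deleted, its state is forgotten.

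The composition of these transitions is a Markov chain on $X_{S_0}$. It preserves the coordinates in $S_0-W$. When these are fixed, its transition matrix is positive, because all the other coordinates are drawn anew. Hence the chain has a positive stationary distribution $R_0$. Its successive images $R_i$ on $X_{S_i}$ are positive, and $R_r=R_0$.

If the $i$-th step adds $v$, then $R_i/R_{i-1}=\psi_v$. If it deletes $v$, then $R_i$ is a marginal of $R_{i-1}$, so $\psi'_v=R_{i-1}/R_i$ is a kernel at $v$ in $G'$. Now
$$1=\prod_{i=1}^r\frac{R_i(x^{S_i})}{R_{i-1}(x^{S_{i-1}})}=\prod_{v\in W}\frac{\psi_v(x^v|x^{pa(v)})}{\psi'_v(x^v|x^{pa'(v)})},\qquad x\in X .$$
Keeping the kernels outside $W$, we obtain the same product over $G'$. □

## 4. EQUIVALENCE OF GRAPHS

Equal imsets imply $G\sim G'$, but not conversely. On two vertices, a single arrow and a pair of opposite arrows both admit every distribution. In this section all such coincidences are found.

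The *core* of $G$ consists of the vertices that lie on a directed cycle or have a path leading to one. Two opposite arrows count as a cycle. The core contains the parents of its elements, and the remaining vertices can be removed one by one as terminal vertices.

An undirected graph is *chordal* if it has no chordless cycle of length at least four. Its vertices can then be eliminated successively so that the remaining neighbours of each eliminated vertex form a complete set, see [9]. Declaring these neighbours to be the parents of the vertex gives an acyclic *perfect orientation*. The headed sets of this orientation are exactly the nonempty complete sets.

**Definition 4.1.** A graph is *quasi-acyclic* if the headed subsets of its core are exactly the nonempty complete sets of some chordal graph on the core.

Acyclic graphs are quasi-acyclic, since their core is empty.

**Lemma 4.2.** A quasi-acyclic graph is equivalent to an acyclic graph with the same headed sets.

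*Proof.* Let $D$ be a perfect orientation of a chordal graph, and let $G_0$ be any graph with the same headed sets as $D$. We claim that $G_0\sim D$. Let $v$ be the vertex eliminated first, and let $K$ consist of $v$ and its neighbours. Every complete set containing $v$ lies in $K$.

All sets $cl(w)$ of $G_0$ are headed and thus complete. So a distribution in $\mathsf{RF}(G_0,X)$ is a product of nonnegative functions, each depending on a complete set. The factors involving $v$ combine into a function of $x^K$. This function is a kernel at $v$ in $D$ times a function of $x^{K-v}$. Continuing the elimination, we obtain a constant multiple of a product over $D$, and the constant is one by comparison of masses. Hence $G_0\preceq D$.

Conversely, we prove $\Pi(D,X)\subset\Pi(G_0,X)$ by induction on the number of vertices. All nonempty subsets of $K$ are headed. Removing heads successively, we can enumerate $K$ as $w_1,\dots,w_r$ so that $w_j$ is a head of $T_j=\{w_1,\dots,w_j\}$ in $G_0$. Let $v=w_s$. For $j\ge s$ the complete set $cl(w_j)$ contains $v$ and so lies in $K$.

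Erase arrows of $G_0$ so that $w_j$ has the parent set $T_{j-1}$ for $j\ge s$, and erase the arrows from $v$ to all vertices other than $w_{s+1},\dots,w_r$. Then
$$T_{s-1},\ T_s,\dots,T_r,\ T_r-v,\ T_{r-1}-v,\dots,T_s-v$$
is a tour. Its reversal gives a graph $G_1$ with $\Pi(G_1,X)\subset\Pi(G_0,X)$, by Theorem 3.2. In $G_1$ the vertex $v$ is terminal and has the parents $K-v$, as in $D$. For $j>s$, the vertex $w_j$ has the parents $T_{j-1}-v$.

Every headed set of $G_1-v$ is complete. Let $S$ be nonempty and complete, with $v\notin S$. If $S\subset K$, its last element in the enumeration is its head in $G_1$. Otherwise, its head in $G_0$ differs from $w_s,\dots,w_r$, has lost at most the parent $v$, and remains a head. The induction assumption thus applies to $G_1-v$ and $D-v$. Multiplication by a kernel at $v$ finishes the proof of the claim.

Now let $G_0$ be the subgraph induced on the core of a quasi-acyclic graph $G$, and replace it in $G$ by $D$. The result is acyclic and has the same headed sets as $G$. In both graphs the mass of a product is the mass of its part over the core. The claim therefore gives their equivalence. □

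There are two obstacles to quasi-acyclicity. A *gap* is a nonempty set without a head that is contained in $cl(w)$ for some $w$ in the core. A *hole* is a set $W$ of $k\ge3$ vertices whose maximal headed subsets are either the $k$ edges of an undirected cycle through $W$, or the $k$ subsets of cardinality $k-1$.

**Lemma 4.3.** Let $G\sim G'$ and suppose that $G$ is not quasi-acyclic. Then some product over $G$ has mass $1/2$, and $c_G\le c_{G'}$.

*Proof.* We first show that $G$ has a gap or a hole. If it has no gap, the headed subsets of the core are closed under taking nonempty subsets. Consider the undirected graph formed by the headed pairs in the core. A minimal nonempty complete set without a head is a hole. If there is no such set, this graph is not chordal, and the vertices of a chordless cycle of length at least four form a hole.

By Lemma 2.3(i), $G$ and $G'$ have the same headed sets. It suffices to construct $F_0$ and $Q_0$ as in Lemma 2.3(ii).

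*Let $S\subset cl(w)$ be a gap.* Then $S\subset pa(w)$. Choose a path of distinct vertices $w=w_0,\dots,w_r$ together with an arrow $(w_r,w_s)$, $s<r$. Let all state spaces be $\{0,1,+,-\}$, and call the last two states signs. Each kernel is uniform on $\{0,1\}$, except in the following cases, where the first applicable rule prevails.

1. If $w_r$ carries a sign, then $w_s$ takes the opposite sign.
2. If $i\ge1$ and $w_{i-1}$ carries a sign, then $w_i$ takes the same sign.
3. If the number of ones in $S$ is odd, then $w_0$ takes the state $+$.

Suppose the product $F_0$ is positive at a point containing a sign. The sign occurs at some $w_i$, and then all later vertices of the path carry signs. The sign of $w_s$ is opposite to that of $w_r$ and is copied along the path to $w_r$, which is impossible. On $\{0,1\}^V$ the product is $2^{-n}$ or $0$, according to the parity in $S$. Hence $F_0=Q_S/2$. Since $c_{G'}(S)=0$, (1) gives $\langle Q_S,\log F_0\rangle=-n=-h_{G'}(Q_S)$.

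*Let $W$ be a hole* with the maximal headed subsets $S_1,\dots,S_k$. Each $v\in W$ lies in at least two of them. Its state will be a vector of numbers $\xi_{v,ij}=\pm1$, indexed by the pairs $i<j$ with $v\in S_i\cap S_j$. The other vertices are binary. Let $U$ be the uniform distribution, and let $\chi_i$ be the product of all the numbers $\xi$ whose pair contains $i$.

The function $\chi_i$ depends only on $x^{S_i}$ and sums to zero over the state of any one vertex of $S_i$. Moreover, $\chi_1\cdots\chi_k=1$. Every other nonempty subproduct has mean zero under $U$, because the intersection graph of the sets $S_i$ is connected. Take $0<\varepsilon<1/k$, put $\varepsilon_1=-\varepsilon$ and $\varepsilon_i=\varepsilon$ for $i>1$, and define
$$Q=U\cdot\Big(1+\sum_i\varepsilon_i\chi_i\Big),\qquad F=U\cdot\prod_i(1+\varepsilon_i\chi_i).$$
Then $Q$ is a positive distribution and $F$ has mass $1-\varepsilon^k$.

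In either of the two graphs choose a head $v_i$ of each $S_i$. The set $cl(v_i)\cap W$ is headed, so it equals $S_i$ by maximality. Thus the $v_i$ are distinct and exhaust $W$. The marginal of $Q$ on a set $T$ retains exactly the terms with $S_i\subset T$. Consequently, the conditional distribution of $v_i$ given its parents is $(1+\varepsilon_i\chi_i)/|X_{v_i}|$, and those of the vertices outside $W$ are uniform.

So $F$ is the product of the conditional distributions of $Q$ both over $G$ and over $G'$. By Lemma 2.2, $\langle Q,\log F\rangle=-h_{G'}(Q)$. For a large integer $\ell$ we can choose $\varepsilon$ with $(1-\varepsilon^k)^\ell=1/2$. Then $F_0=F^{\otimes\ell}$ and $Q_0=Q^{\otimes\ell}$ are as required. □

**Theorem 4.4.** (i) A graph is equivalent to an acyclic graph if and only if it is quasi-acyclic.

(ii) Two graphs are equivalent if and only if they have the same characteristic imset, or both are quasi-acyclic and have the same headed sets.

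(iii) Both conditions can be tested in polynomial time.

*Proof.* (i) One direction is Lemma 4.2. Suppose $G\sim D$, where $D$ is acyclic and $G$ is not quasi-acyclic. The headed sets agree, and $c_G\le c_D\le1$ by Lemma 4.3. Hence $c_G=c_D$. By Theorem 3.2 all products over $G$ have mass one, contrary to Lemma 4.3.

(ii) Equal imsets suffice by Theorem 3.2. Two quasi-acyclic graphs with the same headed sets are, by Lemma 4.2, equivalent to two acyclic graphs with equal imsets, and hence to each other. Conversely, let $G\sim G'$. The headed sets agree by Lemma 2.3. By (i), both graphs are quasi-acyclic or neither is. In the latter case Lemma 4.3 applies in both directions and gives $c_G=c_{G'}$.

(iii) The imsets are compared through $u_G$ and $u_{G'}$, each having at most $2n$ nonzero values. To test whether all sets $S$ with $v\in S\subset cl(v)$ are headed in $G'$, start with $K=cl(v)$. If $K$ has no head in $G'$, the answer is no. If $v$ is such a head, the answer is yes. Otherwise delete a head from $K$ and repeat; this is correct because all subsets of $K$ containing the deleted vertex are headed.

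The headed sets of two graphs can therefore be compared in polynomial time. Finally, $G$ is quasi-acyclic exactly when the undirected graph underlying its core is chordal and a perfect orientation of it has the same headed sets as the core. □

**Corollary 4.5.** If neither graph has opposite arrows, then for any fixed $X$ the equality $\mathsf{RF}(G,X)=\mathsf{RF}(G',X)$ holds if and only if $c_G=c_{G'}$.

*Proof.* The proof of Lemma 2.3(i) uses only two states of each vertex, and both imsets take the values $0$ and $1$ only. The converse follows from Theorem 3.2. □

**Example 4.6.** A single arrow is equivalent to a pair of opposite arrows. After a disjoint circuit on three vertices is added to each graph, the equivalence is lost, since neither graph is then quasi-acyclic and the imsets differ. The opposite arrows can create an excess of mass, which the circuit absorbs.

## 5. INCLUSION AND INFORMATION INEQUALITIES

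A vertex $v$ is *universal* if $cl(v)=V$. We first describe the model of any graph with two universal vertices.

**Lemma 5.1.** If $G$ has two universal vertices and $0\le F\le F'\in\Pi(G,X)$, then $F\in\Pi(G,X)$.

*Proof.* Keep the kernels of $F'$ at the other vertices, divide $F$ by their product (with $0/0=0$), and fix the states of these vertices. We obtain a matrix $M$ with at least two rows and two columns such that $0\le M_{ij}\le\alpha_{ij}\beta_{ij}$. Here $\alpha$ is column-stochastic and $\beta$ is row-stochastic. We have to write $M$ as the entrywise product of two such matrices. By approximation and compactness we may assume that $M$, $\alpha$ and $\beta$ are positive.

Put $\alpha_{ij}(t)=\alpha_{ij}$ for $j\ge3$. Let the first column $\alpha_{i1}(t)$ move linearly, for $0\le t\le1$, from its original position to a vertex of the probability simplex. Define
$$\beta_{ij}(t)=\frac{M_{ij}}{\alpha_{ij}(t)}\quad(j\ne2),\qquad \beta_{i2}(t)=1-\sum_{j\ne2}\beta_{ij}(t),\qquad \alpha_{i2}(t)=\frac{M_{i2}}{\beta_{i2}(t)} .$$
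At the start $\beta_{i2}(0)\ge\beta_{i2}>0$, and so $\sum_i\alpha_{i2}(0)\le1$. Some $\alpha_{i1}(t)$ tends to zero as $t\to1$. Hence there is a first $t_0<1$ at which some $\beta_{i2}(t)$ vanishes. As $t$ increases to $t_0$, the sum $\sum_i\alpha_{i2}(t)$ tends to infinity. It therefore equals one for some $t\in[0,t_0)$, and this $t$ gives the required matrices. □

**Proposition 5.2.** Let $G'$ have two universal vertices.

(i) A function $F\ge0$ on $X$ lies in $\Pi(G',X)$ if and only if $\langle Q,\log F\rangle\le-h_{G'}(Q)$ for all distributions $Q$ on $X$.

(ii) If $G$ is acyclic, then $G\preceq G'$ if and only if $h_G(Q)\ge h_{G'}(Q)$ for all $X$ and all $Q$ on $X$.

*Proof.* (i) Necessity is Lemma 2.2. For sufficiency, let $Y$ be the support of $F$; if it is empty, Lemma 5.1 applies at once. Let $\mathcal K$ consist of those $f\in\mathbb R^Y$ for which $2^f\le F'$ on $Y$ for some $F'\in\Pi(G',X)$. This set is nonempty, and it is closed by compactness. It is convex, because a weighted geometric mean of two kernels does not exceed their weighted arithmetic mean, which is a kernel.

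Suppose $\log F\notin\mathcal K$. Then some linear functional has at $\log F$ a value greater than its supremum over $\mathcal K$. Its coefficients are nonnegative, since coordinates can be decreased within $\mathcal K$. We normalize it to a distribution $Q$ on $Y$. Approximating the conditional distributions of $Q$ by positive kernels shows that the supremum is at least $-h_{G'}(Q)$. This contradicts the assumption. Hence $\log F\in\mathcal K$, and Lemma 5.1 applies.

(ii) Sufficiency follows from (i) and Lemma 2.2. Conversely, the product $P$ of the conditional distributions of $Q$ over $G$ has mass one. If it factorizes over $G'$, then $-h_G(Q)=\langle Q,\log P\rangle\le-h_{G'}(Q)$. □

The inequalities $h_G\ge h_{G'}$ look very special, as each variable stands before the conditioning bar only once on each side. The following construction overcomes this restriction.

Let $A\ne\emptyset$ and $C$ be disjoint sets of vertices, and let $m\ge1$. A *ladder* of height $m$ over $(A|C)$ consists of new vertices $y_1,\dots,y_m$ and $z_1,\dots,z_{m-1}$. Put $C_i=C\cup\{y_1,\dots,y_{i-1}\}$ for $1\le i\le m+1$. Each new vertex receives two parent sets, one for $G$ and one for $G'$. For $1\le i<m$ they are
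$$\begin{aligned}
pa(y_1)&=A\cup C, & pa'(y_m)&=C_m,\\
pa(z_i)&=C_i\cup y_i, & pa'(z_i)&=A\cup C_i\cup y_{i+1},\\
pa(y_{i+1})&=C_i\cup z_i, & pa'(y_i)&=A\cup C_i\cup z_i .
\end{aligned}$$
Let $\Delta$ be the sum of $H(v|pa(v))-H(v|pa'(v))$ over the new vertices. For $m=2$ and $C=\emptyset$ it is the well-known Ingleton expression
$$I(A;z_1|y_1)+I(A;z_1|y_2)+I(y_1;y_2)-I(A;z_1).$$

**Lemma 5.3.** (i) Every joint distribution satisfies
$$m\Delta\ge H(A|C_{m+1})-H(A|C).$$

(ii) Let a distribution of the old variables have $H(A|C)=\eta$, and let $\delta>0$. For all large $r$, its $r$-th tensor power has an extension to the ladder with $\Delta\le-r(\eta/m-\delta)$.

*Proof.* Put $t_i=I(A;y_i|C_i)$ and, for $i<m$,
$$e_i=I(A;z_i|C_iy_i)+I(A;y_{i+1}|C_iz_i)+I(y_i;y_{i+1}|AC_i)\ge0 .$$
The chain rule gives
$$H(y_i)+H(z_i|y_i)+H(y_{i+1}|z_i)=H(y_i|z_i)+H(z_i|y_{i+1})+H(y_{i+1}).$$
Using this identity conditionally on $A\cup C_i$, we get
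$$\begin{aligned}
&H(z_i|C_iy_i)+H(y_{i+1}|C_iz_i)-H(y_i|AC_iz_i)-H(z_i|AC_iy_{i+1})\\
&\qquad=e_i+H(y_{i+1}|AC_{i+1})-H(y_i|AC_i).
\end{aligned}$$
We sum over $i<m$ and add $H(y_1|AC_1)-H(y_m|C_m)$. This gives the first of the equalities
$$\Delta=\sum_{i<m}e_i-t_m,\qquad \sum_{i\le m}t_i=H(A|C)-H(A|C_{m+1}),\tag{2}$$
and the second is the chain rule.

(i) We have
$$\begin{aligned}
t_{i+1}&\le I(Ay_i;y_{i+1}|C_i)=I(A;y_{i+1}|C_i)+I(y_i;y_{i+1}|AC_i),\\
I(A;y_{i+1}|C_i)&\le I(A;z_i|C_i)+I(A;y_{i+1}|C_iz_i),\\
I(A;z_i|C_i)&\le t_i+I(A;z_i|C_iy_i).
\end{aligned}$$
Together these say that $t_{i+1}\le t_i+e_i$. By (2), $\Delta\ge-t_i$ for every $i$, and summation over $i$ proves (i).

(ii) Let $a$ and $c$ be the states of $A$ and $C$ in the tensor power, and put $p=2^{-r(\eta+\delta)/m}$. The states of the new vertices will be subsets of $(X_A)^r$. Given the old variables, let $y_1,\dots,y_m$ be independent random sets. Each contains $a$, and contains every other point independently with probability $p$. Put $z_i=y_i\cup y_{i+1}$.

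We use the standard bound $I(A;y|B)\le\log\kappa$, valid whenever the conditional law of $y$ given $A\cup B$ is at most $\kappa$ times a law depending on $B$ alone. Comparison with the random set containing every point independently with probability $p$ gives $t_i\le\log(1/p)$.

The third term of $e_i$ is zero by construction. The first is zero too, since $z_i$ arises from $y_i$ by adding each outside point independently with probability $p$. Given $a$, $C_i$ and $z_i$, the set $y_{i+1}$ contains $a$, and contains each other point of $z_i$ independently with probability $q=1/(2-p)\ge1/2$. Comparison with the law that treats $a$ like the other points of $z_i$ bounds the second term by $\log(1/q)$. Hence $e_i\le1$.

It remains to recover $a$, as in random binning [5]. Let $T(c)$ be the set of points whose conditional probability given $c$ is at least $2^{-r(\eta+\delta/2)}$. It has at most $2^{r(\eta+\delta/2)}$ elements. By the law of large numbers it contains $a$ with probability tending to one. The probability that another of its points belongs to all the $y_i$ is at most $2^{r(\eta+\delta/2)}p^m=2^{-r\delta/2}$. Fano's inequality now gives $H(A|C_{m+1})=o(r)$. By (2),
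$$t_m\ge r\eta-o(r)-(m-1)\frac{r(\eta+\delta)}m=\frac{r\eta}m-r\delta+\frac{r\delta}m-o(r).$$
Since $\Delta\le m-1-t_m$, the assertion follows. □

Let $N$ be a finite set and let $L=\sum_{\emptyset\ne S\subset N}a_SH(S)$ have integer coefficients. The inequality $L\ge0$ is *valid* if it holds for all distributions on all finite state spaces. The expression $L$ is *balanced* if $\sum_{S\ni v}a_S=0$ for each $v\in N$.

**Theorem 5.4.** From any nonzero balanced $L$ one can construct an acyclic graph $G$ and a graph $G'$ with at least two universal vertices such that
$$G\preceq G'\quad\Longleftrightarrow\quad L\ge0\ \text{ is valid}.$$
The graphs have at most $|N|+2\big(\sum_S|a_S|\big)^2$ vertices.

*Proof.* The assumptions imply that $|N|\ge2$ and that the sum $m$ of the positive coefficients is at least one. In each term with a positive coefficient substitute $H(S)=H(N)-H(N-S|S)$. After repeating terms according to their multiplicities and omitting the void ones, we have
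$$L=mH(N)-\sum_{j=1}^JH(A^j|C^j),\qquad J\le\sum_S|a_S|.\tag{3}$$
A similar normal form is used in [1]. Because $L$ is balanced, the number of indices $j$ with $v\in A^j$ is
$$\sum_{a_S>0,\ v\notin S}a_S+\sum_{a_S<0,\ v\in S}|a_S|=m\qquad\text{for each }v\in N.$$

Let $V$ consist of $N$ and of $J$ disjoint ladders of height $m$, the $j$-th over $(A^j|C^j)$. In $G$, the set $N$ is linearly ordered and each of its vertices has its predecessors as parents. In $G'$, all vertices of $N$ are universal. The ladder vertices have the parents prescribed above. The order $y_1,z_1,y_2,\dots,y_m$ within each ladder shows that $G$ is acyclic. Writing $\Delta_j$ for the contribution of the $j$-th ladder, we have
$$h_G-h_{G'}=H(N)-\sum_{v\in N}H(v|V-v)+\sum_j\Delta_j .\tag{4}$$

For any set $B$ disjoint from $A^j$, the chain rule gives $H(A^j|B)\ge\sum_{v\in A^j}H(v|V-v)$. Each $v\in N$ lies in exactly $m$ of the sets $A^j$, so Lemma 5.3(i) yields
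$$\sum_j\Delta_j\ge\sum_{v\in N}H(v|V-v)-\frac1m\sum_jH(A^j|C^j).$$
By (3) and (4), $h_G-h_{G'}\ge L/m$. If $L\ge0$ is valid, Proposition 5.2 gives $G\preceq G'$.

Conversely, let $L(Q)<0$ for some $Q$ on $X_N$, and choose $\delta>0$ with $L(Q)/m+J\delta<0$. Extend the $r$-th tensor power of $Q$, for large $r$, to all ladders as in Lemma 5.3(ii), independently given the variables in $N$. For the resulting distribution, (4) gives
$$h_G-h_{G'}\le r\big(L(Q)/m+J\delta\big)<0 .$$
By Proposition 5.2, $G\preceq G'$ fails. □

Thus inclusions of models express all balanced information inequalities with integer coefficients, among them the non-Shannon inequality of [15].

The next statement relies on two external results. By [2], an arbitrary inequality $L\ge0$ is valid if and only if all the numbers $\rho_v=\sum_{S\ni v}a_S$ are nonnegative and the balanced inequality $L-\sum_v\rho_vH(v|N-v)\ge0$ is valid. By the preprint [16], see also [17], no algorithm decides from $N$ and the integers $a_S$ whether $L\ge0$ is valid. Neither result is used elsewhere in this paper.

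**Corollary 5.5.** No algorithm decides whether $G\preceq G'$, even if $G$ is required to be acyclic and $G'$ to have two universal vertices.

*Proof.* By Theorem 5.4 such an algorithm would decide the validity of balanced inequalities. By [2] it would decide the validity of all linear inequalities with integer coefficients, contrary to [16]. □

The failure of the analogue of Meek's conjecture can be seen without these results.

**Example 5.6.** Let $N=\{a,b\}$ and $m=2$, and attach two ladders over $(N|\emptyset)$. This corresponds to $0=2H(N)-H(N)-H(N)$ in (3). The proof of Theorem 5.4 applies unchanged and gives $G\preceq G'$ on eight vertices. We claim that $G'$ cannot be reached from $G$ by additions of arrows and reversals of tours.

A reversal preserves the imset. Adding an arrow $(s,t)$ increases it by the indicator of an *interval* $\{S;\ \{s,t\}\subset S\subset T\}$. It suffices to show that $c_{G'}-c_G$, restricted to the sets not containing $b$, is not a sum of such indicators.

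For the $j$-th ladder, let $g_j$ be the indicator of the four sets $az_1$, $ay_1z_1$, $ay_2z_1$ and $y_1y_2$. For a set $Z$ of ladder vertices, let $d_Z$ be $g_1+g_2$ plus the indicator of the sets $a\cup S$ with $\emptyset\ne S\subset Z$. The restricted difference is $d_Z$, where $Z$ consists of all six ladder vertices.

Suppose that $d_Z$ is a sum of indicators of intervals and that $Z$ meets both ladders. Then $a\cup Z$ is maximal in the support of $d_Z$, and $d_Z(Z)=0$. Hence one of the intervals has the top $a\cup Z$ and a bottom $\{a,w\}$. Its removal leaves $d_{Z-w}$. We repeat this until $Z$ misses a ladder, say the first. Restriction to $a$ and that ladder shows that $g_1$ is a sum of indicators of intervals.

The sets $ay_1z_1$ and $ay_2z_1$ must lie in different intervals, since $g_1$ vanishes on their union. Both intervals must have the bottom $az_1$. This contradicts $g_1(az_1)=1$.

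## 6. CONCLUSION

For the recursive factorization, the classical theory of equivalence survives the admission of cycles. Outside the quasi-acyclic graphs, whose models are the acyclic ones, the characteristic imset is a complete invariant and tours take over the role of covered arrows. The classical theory of inclusion does not survive. Comparing an acyclic model with a cyclic one over all state spaces is already as hard as deciding linear information inequalities.

Two questions remain open. The graphs $G'$ of Theorem 5.4 have many opposite arrows, and we do not know whether inclusion is decidable without them. For graphs with opposite arrows, we also do not know a graphical criterion for the equality of models on one fixed state space, for instance the binary one.
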